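# A NOWHERE POLYNOMIAL ACTIVATION FUNCTION FOR WHICH LAYERED FEEDFORWARD NETWORKS ARE NOT UNIVERSAL AT ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White argued that feedforward networks owe their universality to their hidden layers, and very little to the choice of activation function. We show that for Borel activation functions this principle can fail however many hidden layers are used. For every $0<p<1$ and every small $\varepsilon>0$ we construct a periodic, locally $p$-integrable activation function, polynomial on no interval, with the following property. Take any layered network with scalar output and no skip connections, of any depth, width and input dimension, and with any weights. Then any two inputs in the unit cube, perturbed by Cauchy noise of scale $\varepsilon$, give output distributions within $\varepsilon$ in total variation. It follows that, even on noiseless inputs, the only integrable functions that these networks approximate in measure on a ball are the constants. The range of $p$ is sharp, because every locally integrable non-polynomial activation function is universal in measure with one hidden layer.

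## 1. INTRODUCTION

Stinchcombe and White [17] (SW) extended the approximation theorems of Hornik, Stinchcombe and White [9] and Cybenko [2] from sigmoids to integrable activation functions with nonzero integral. They defined their networks for an arbitrary Borel activation function $G$. One of their criteria, approximation in measure, makes sense for every such $G$. The lesson they drew was that hidden layers with enough units are the source of universality, and that the particular nonlinearity matters little.

Later work supported this view. Hornik [8] treated bounded nonconstant activation functions. Leshno, Lin, Pinkus and Schocken [13] showed, under local boundedness and a mild continuity assumption, that one hidden layer is universal exactly when $G$ is not a polynomial; see also Pinkus [14]. Depth removes even this exception. Arbitrary superpositions of affine maps and one continuous non-affine function are dense (de Leeuw and Katznelson [3], Gorban [7]), and Kidger and Lyons [12] obtain universality at bounded width under a weak differentiability condition. Constantinescu and Popescu [1] treat interpolation by deep networks with locally integrable non-affine $G$. For related positive results in $L_p$, including $p<1$, see Filippov and Oswald [6].

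The network theorems just listed all have hypotheses that imply local integrability. SW use integrability to average $G$ along an equidistributed sequence of biases. A deep network need not rely on averaging, however. Its early layers might steer the input of later layers toward places where $G$ is well behaved, and its later layers might clip the large values produced by earlier ones. One may therefore expect that enough layers make any genuinely nonlinear Borel function universal.

We show that this is false, even when $|G|^p$ is locally integrable for a prescribed $p<1$. For our activation function, the output of every layered network is almost independent of the coarse position of its input, with one bound for all depths and widths. The negative results for deep networks that we know of restrict the architecture, through its width (Johnson [10]) or its weights (Rauchwerger, Jegelka and Levie [15]). We restrict neither.

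The proof shows that a deterministic activation function can imitate noise in every network at once. Loss of information in circuits with real noise is a classical subject; see Evans and Schulman [4] and, for networks, Zhou et al. [18], whose bounds depend on fan-in or width. We also borrow Lindeberg's method of replacing one variable at a time, and the near independence of lacunary oscillations (Salem and Zygmund [16]). The device of spreading a fluctuation over so many scales that no single scale reveals it is in the spirit of Kahane [11].

Section 2 states and discusses the results. Section 3 proves them.

## 2. MAIN RESULTS

Let $G:\mathbb R\to\mathbb R$ be Borel, and let it act on vectors coordinatewise. For $r,D\in\mathbb N$, let $\Sigma^r_D(G)$ be the class of functions $F(x)=z_{D+1}$ on $\mathbb R^r$ given by

$$z_1=W_0x+b_0,\qquad z_{d+1}=W_dG(z_d)+b_d\quad(d=1,\dots,D).$$

The matrices $W_d$ and vectors $b_d$ are arbitrary, of any compatible sizes, and $z_{D+1}$ is a scalar. Thus $\Sigma^r_1(G)$ contains the class $\Sigma^r(G)$ of SW. Put $\Sigma^r_\infty(G)=\bigcup_{D\ge1}\Sigma^r_D(G)$.

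As in SW, $M^r$ is the space of Borel functions on $\mathbb R^r$, and $\rho_\mu$ metrizes convergence in measure for a probability measure $\mu$. A prime denotes transposition and $\lambda$ denotes Lebesgue measure. For random variables we write

$$d_{TV}(X,Y)=\sup_B|P(X\in B)-P(Y\in B)|,$$

where $B$ ranges over Borel sets. Let $V$ be a vector of $r$ independent standard Cauchy variables.

**THEOREM 2.1:** Let $0<p<1$ and $0<\varepsilon\le1/100$. There is a nonconstant Borel function $G$ of period 1, with $\int_0^1|G|^p\,d\lambda<\infty$, such that for every $r$ and every $F\in\Sigma^r_\infty(G)$:

(a) $d_{TV}\big(F(x+\varepsilon V),F(\tilde x+\varepsilon V)\big)\le\varepsilon$ for all $x,\tilde x\in[0,1]^r$;

(b) either $F$ is constant, or $F^{-1}(B)$ is Lebesgue null for every Lebesgue null set $B$. □

The perturbation in (a) is small, so the inputs at opposite corners of the cube remain easy to tell apart. Nevertheless, no network can tell them apart. Since the bound is in total variation, it persists when an arbitrary Borel function is applied at the output unit. Part (b) shows that the phenomenon does not depend on the values of $G$ on a null set.

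The next result concerns noiseless inputs.

**THEOREM 2.2:** Let $G$ be as in Theorem 2.1, and let $r\in\mathbb N$.

(a) Let $X$ be uniform on $[0,1]^r$. For every $F\in\Sigma^r_\infty(G)$ and every Borel set $B$, the symmetric difference of the events $\{F(X)\in B\}$ and $\{X_1<1/2\}$ has probability at least $1/2-3\sqrt\varepsilon$.

(b) If $f$ is integrable on an open ball, and is a limit in Lebesgue measure on that ball of elements of $\Sigma^r_\infty(G)$, then $f$ is a.e. constant there. Moreover, $G$ is integrable on no interval, and so agrees a.e. with a polynomial on no interval.

(c) If $\mu$ is not singular with respect to Lebesgue measure, then the coordinate function $x_1$ is not in the $\rho_\mu$-closure of $\Sigma^r_\infty(G)$. □

Thus these networks do little better than guessing on the simplest pattern recognition problem. In (b) and (c), the depth may tend to infinity along the approximating sequence.

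The condition $p<1$ cannot be relaxed. The following is a variant of known results [8, 13, 14], and we include its short proof for completeness.

**PROPOSITION 2.3:** If $G$ is Borel, locally integrable and not a.e. equal to a polynomial, then $\Sigma^r_1(G)$ is $\rho_\mu$-dense in $M^r$ for every probability measure $\mu$. □

For the function of Theorem 2.1, the proposition applies to $\tanh\circ\,G$. A layer of $G$ units followed by a layer of $\tanh$ units is therefore universal in measure. So the first layer does retain the information in the input, but no number of further $G$ layers can extract it.

Our function $G$ depends on $p$ and $\varepsilon$. The theorems make no claim about networks with skip connections.

## 3. MATHEMATICAL PROOFS

We obtain $G$ as a limit of Lipschitz periodic functions $G_0=0,G_1,G_2,\dots$. Any given network is close to one that uses some of the $G_l$ together with a little heavy-tailed noise. This noise limits how many units of a layer can matter to later layers. It also limits how precisely a layer can position the input of the next. Under these two limits, the increment $G_l-G_{l-1}$ can be exchanged for more noise. We repeat the exchange until the last layer uses $G_0$.

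Let $\mathbb T=\mathbb R/\mathbb Z$. We write $|v|_{\mathbb T}$ for the distance from $v$ to $\mathbb Z$, and $\bar u$ for the image of $u\in\mathbb R^n$ in $\mathbb T^n$. Functions on $\mathbb T$ are identified with periodic functions. Put $|t|_q=(\sum|t_j|^q)^{1/q}$, and let $e_j$ be the coordinate vectors. Products of metric spaces carry the sum metric. For random elements of a metric space, let

$$\Delta(X,Y)=\sup\{|Ef(X)-Ef(Y)|:\ |f|\le1,\ \operatorname{Lip}f\le1\}.$$

For real variables on one probability space, $\Delta(X,Y)\le E|X-Y|$, and $\Delta(X,Y)\le2E|X-Y|^q$ when $0<q\le1$. The letter $C$ denotes absolute constants.

Let $S_\alpha$ be symmetric stable, with $Ee^{ivS_\alpha}=e^{-|v|^\alpha}$. For $\alpha\le1$ it has a positive continuous density, and $P(|S_\alpha|>v)\le C_\alpha v^{-\alpha}$ [5]. A *noise* in $\mathbb R^n$ is a finite sum $\xi=\sum_iv_iS^{(i)}$, where $v_i\in\mathbb R^n$ and the $S^{(i)}$ are independent copies of $S_{\alpha_i}$ with $\alpha_i\in[1/2,1]$. Then

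$$Ee^{it'\xi}=e^{-\psi_\xi(t)},\qquad \psi_\xi(t)=\sum_i|t'v_i|^{\alpha_i}.$$

Linear images and independent sums of noises are noises. Define the homogeneous functional

$$\|t\|=\|t\|_\xi=\inf\{s>0:\psi_\xi(t/s)\le1\}.$$

We have $\psi_\xi(t)\le\|t\|^{1/2}$ when $\|t\|\le1$, and the reverse inequality when $\|t\|\ge1$. For $a,b\in\mathbb R^n$ put

$$s_j=\|e_j\|,\qquad s_{ij}(a)=\|e_i-e_j\|+|a_i-a_j|_{\mathbb T},$$

$$\mathcal A(b,\xi,R)=\{a:\ |t'(a-b)|\le R\|t\|\text{ for all }t\}.$$

We call $(b,\xi)$ *$\gamma$-separated* if all $s_j$, and all $s_{ij}(b)$ with $i\ne j$, exceed $\gamma$. We use four facts.

**(N1)** The function $\|t\|^{1/2}$ is subadditive. Indeed, for $s=(\|t\|^{1/2}+\|\tilde t\|^{1/2})^2>0$, subadditivity of $\psi_\xi$ gives $\psi_\xi((t+\tilde t)/s)\le1$. It follows that $s_{ij}(a)^{1/2}$ satisfies the triangle inequality.

**(N2)** If $\|t\|\ge1$, then $|Ee^{it'\xi}|\le\exp(-\|t\|^{1/2})$. For all $t$, the truncation inequality for characteristic functions gives $P(|t'\xi|>v)\le C(\|t\|/v)^{1/2}$.

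**(N3)** If $\|t\|\ge\gamma$, then $t'\xi$ modulo 1 has a density bounded by a constant $C(\gamma)$. If $\|t\|=1$, the density of $t'\xi$ and its derivative are bounded by $C$. Both statements follow from (N2) by Fourier inversion. By the tail bound, the latter densities have a common $L_1$ modulus of continuity.

**(N4)** If $a\in\mathcal A(b,\xi,R)$ and $u=a+\xi$, then $s_{ij}(b)\le(1+R)s_{ij}(a)$. Integrating the tail bound gives

$$E|u_j-b_j|_{\mathbb T}\le C(1+R)s_j^{1/2},\qquad E|u_i-u_j|_{\mathbb T}\le C(1+R)s_{ij}(b)^{1/2}.$$

The first lemma gives a single map that produces nearly independent uniform variables from any separated noisy inputs. No upper bound is placed on the size of the noise.

**LEMMA 3.1:** Given $N\in\mathbb N$ and $\gamma,\eta>0$, there is a Lipschitz map $\theta:\mathbb T\to\mathbb T$ with the following property. Let $u=a+\xi$, where $\xi$ is a noise in $\mathbb R^n$ and $n\le N$. Let $J$ be a set of indices with $s_j\ge\gamma$ for $j\in J$, and $s_{ij}(a)\ge\gamma$ for distinct $i,j\in J$. Then

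$$\Delta\big((\bar u,(\theta(u_j))_{j\in J}),\ (\bar u,(U_j)_{j\in J})\big)\le\eta,$$

where the $U_j$ are uniform on $\mathbb T$, and independent of each other and of $u$.

**PROOF:** For a large integer $Q$, put $L=Q^{2N+2}$. For $c=1,\dots,Q$, let $I_c=[(c-1)/Q,c/Q)$ and $\Lambda_c=L^{2^c}$. Define $\theta(v)=\Lambda_cv$ modulo 1 on $I_c$. Each $\Lambda_c$ is a multiple of $Q$, so $\theta$ is continuous and Lipschitz.

By Fejér approximation of the test functions, it suffices to fix $m\in\mathbb Z^n$ and a nonzero $k\in\mathbb Z^J$, and to prove that

$$E\exp 2\pi i\Big(m'u+\sum_{j\in J}k_j\theta(u_j)\Big)\to0\qquad(Q\to\infty)\tag{1}$$

uniformly in $a$ and $\xi$. Shrinking $J$, we may assume that every $k_j\ne0$.

Split the expectation according to the tuple $(c_j)_{j\in J}$ for which $\bar u_j\in I_{c_j}$. Consider the numbers $\Lambda_{c_j}s_j$, together with $\|m\|$ if it is nonzero. Call the tuple *resonant* if two of these numbers have ratio strictly between $L^{-1/2}$ and $L^{1/2}$.

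Take logarithms to base $L$. A resonance of $j$ with $\|m\|$ determines $c_j$. A resonance between $i$ and $j$ determines the integer $2^{c_i}-2^{c_j}$, so it either forces $c_i=c_j$ or determines both indices. By (N3), the resonant tuples have total probability at most

$$N^2C(\gamma)/Q+\sum_{i\ne j\in J}P(|u_i-u_j|_{\mathbb T}\le1/Q).$$

Fix $\delta\in(0,\gamma/2)$. If $\|e_i-e_j\|\ge\delta$, the corresponding summand is at most $2C(\delta)/Q$. Otherwise $|a_i-a_j|_{\mathbb T}\ge\gamma/2$, and for $Q>4/\gamma$ the summand is at most $C(4\delta/\gamma)^{1/2}$ by (N2). As $\delta$ is arbitrary, the probability of resonance tends to zero uniformly.

A nonresonant tuple contributes

$$E\Big[\prod_{j\in J}1_{I_{c_j}}(\bar u_j)\,\exp2\pi i\Big(m'u+\sum_{j\in J}k_j\Lambda_{c_j}u_j\Big)\Big].$$

Replace each indicator by its Fejér mean of degree $L$. This mean takes values in $[0,1]$ and has $L_1$ error at most $CL^{-1/2}$. By (N3), the total cost over all tuples is at most $CNC(\gamma)Q^NL^{-1/2}$, which tends to zero.

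Expanding the means leaves at most $Q^N(2L+1)^N$ terms $Ee^{2\pi it'u}$, with coefficients of modulus at most one, where

$$t=m+\sum_{j\in J}(k_j\Lambda_{c_j}+\nu_j)e_j,\qquad|\nu_j|\le L.$$

The value of $\|\cdot\|$ on the $j$th summand lies between $\Lambda_{c_j}s_j/2$ and $2|k_j|\Lambda_{c_j}s_j$. By nonresonance, the largest of the numbers $\Lambda_{c_j}s_j$ and $\|m\|$ is at least $L^{1/2}$ times each of the others. It is also at least $\gamma L^2$. For large $Q$, (N1) therefore gives $\|t\|\ge\gamma L^2/4$. By (N2), each term has modulus at most $\exp(-\gamma^{1/2}L/2)$, and (1) follows. □

A network may give a unit a nearly constant input, or give two units nearly equal inputs. We handle this by combining many maps $\theta$, of which only a few can be affected in an uncontrolled way. For a set $B$ of indices, $1_B$ denotes its indicator vector.

**LEMMA 3.2:** Let $N,T\in\mathbb N$ and $R,\gamma,\eta>0$, and let $\phi:\mathbb R\to[-M,M]$ be Lipschitz. There are Lipschitz functions $h_1,\dots,h_T:\mathbb T\to[-M,M]$ with the following property. For every $n\le N$, noise $\xi$ in $\mathbb R^n$ and $b\in\mathbb R^n$, there exist independent random vectors $Y_1,\dots,Y_T\in[-M,M]^n$, independent of $\xi$, and a set $\mathcal T\subset\{1,\dots,T\}$ omitting at most $n^2$ indices, such that:

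(i) For all $a\in\mathcal A(b,\xi,R)$ and $u=a+\xi$,

$$\Delta\big((\bar u,h_1(u),\dots,h_T(u)),\ (\bar u,Y_1,\dots,Y_T)\big)\le\eta.$$

(ii) For $\tau\in\mathcal T$,

$$Y_\tau=y_\tau+\sum_{B\in\mathcal P_\tau}\phi(Z_{\tau B})1_B.$$

Here $y_\tau\in[-M,M]^n$ is nonrandom, $\mathcal P_\tau$ is a family of disjoint nonempty sets of indices, and the $Z_{\tau B}$ are independent standard normal variables. If $\tau_1<\tau_2$ belong to $\mathcal T$, each member of $\mathcal P_{\tau_1}$ is a union of members of $\mathcal P_{\tau_2}$.

(iii) Let $\tau\in\mathcal T$. If $i,j$ lie in one member of $\mathcal P_\tau$, then $s_{ij}(b)\le\gamma$. If $j$ lies in no member, then $s_j\le\gamma$.

(iv) If $(b,\xi)$ is $\gamma$-separated, then $\mathcal T=\{1,\dots,T\}$, every $y_\tau=0$, and every $\mathcal P_\tau$ consists of all singletons.

**PROOF:** Let $Z$ be standard normal, and let $U_1,U_2,\dots$ be independent and uniform on $\mathbb T$. By the central limit theorem, we can choose $K$ so that $N^3(2/K)^{1/2}\operatorname{Lip}\phi\le\eta/3$ and

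$$\Delta\Big(\phi\Big((2/K)^{1/2}\sum_{k\le K}\sin2\pi U_k\Big),\ \phi(Z)\Big)\le\frac{\eta}{3N^2T}.\tag{2}$$

Divide $\{1,\dots,TK\}$ into $T$ consecutive blocks of length $K$, and set

$$h_\tau(v)=\phi\Big((2/K)^{1/2}\sum_{k\text{ in block }\tau}\sin2\pi\theta_k(v)\Big).$$

The maps $\theta_k$ are chosen recursively, together with numbers $\gamma=\gamma_0>\gamma_1>\cdots>0$. Suppose $\theta_1,\dots,\theta_{k-1}$ and $\gamma_{k-1}$ are known. Regard $(\bar u,h_1(u),\dots,h_T(u))$ as a function of the two arguments $\bar u$ and $\theta_k(u)$. Here the vectors $\theta_i(u)$ with $i>k$, and any subset of those with $i<k$, are held at arbitrary constant values. These functions have a common Lipschitz bound $K_k\ge1$ that is already determined. Put $\eta_k=\eta/(6TKK_k)$. Take $\theta_k$ from Lemma 3.1 with parameters $N$, $\gamma_{k-1}/(1+R)$ and $\eta_k/N$. Then take $\gamma_k\le\gamma_{k-1}/4$ so small that, with the constant of (N4),

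$$CN(1+R)\gamma_k^{1/2}\operatorname{Lip}\theta_k\le\eta_k.$$

Now let $b$ and $\xi$ be given. Call $k$ *regular* if none of the numbers $s_j$, $s_{ij}(b)$ lies in $(\gamma_k,\gamma_{k-1}]$. At most $n^2$ indices are irregular. For regular $k$, (N1) and $4\gamma_k\le\gamma_{k-1}$ show that $s_{ij}(b)\le\gamma_k$ is an equivalence relation, and that $\{j:s_j\le\gamma_k\}$ is a union of classes. Call the remaining classes *active*.

For regular $k$, define $\Theta_k\in\mathbb T^n$ as follows. On each active class its coordinates equal a common uniform variable. These variables are independent over classes and over $k$, and independent of $\xi$. Any other coordinate $j$ equals $\theta_k(b_j)$. By (N4), Lemma 3.1 applies to a set of representatives of the active classes. Using (N4) again for the other coordinates, we obtain

$$\Delta\big((\bar u,\theta_k(u)),(\bar u,\Theta_k)\big)\le2\eta_k.$$

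In the array $(\bar u,h_1(u),\dots,h_T(u))$, first replace $\theta_k(u)$ by zero for each irregular $k$. This costs at most $\eta/3$, by the choice of $K$. Next replace $\theta_k(u)$ by $\Theta_k$ for the regular $k$, in decreasing order. Conditioning on the vectors already substituted, we see that step $k$ costs at most $2K_k\eta_k$. These steps together cost at most $\eta/3$.

Let $\mathcal T$ be the set of blocks that contain only regular indices. The active classes do not change within such a block; call their family $\mathcal P_\tau$. By (2), we may replace the normalized sums belonging to these classes by independent normal variables, at a cost of $\eta/3$.

The resulting vectors $Y_\tau$ do not depend on $a$, and they satisfy (i). Statements (ii)–(iv) follow from the definitions and the monotonicity of $\gamma_k$. □

We next allow a layer of arbitrary width, observed through a bounded number of linear forms.

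**LEMMA 3.3:** Let $1/2\le p<q<\alpha<1$, $A\in\mathbb N$ and $\sigma,\kappa,\gamma,\eta>0$. Let $g:\mathbb T\to\mathbb R$ be Lipschitz. There is a Lipschitz function $H:\mathbb T\to\mathbb R$ with

$$\int_0^1|H|^p\,d\lambda\le E|(2\sigma)^{1/\alpha}S_\alpha|^p+\eta\tag{3}$$

for which the following holds, with $R=\kappa(1+\sup|g+H|)$. Let $n$ be arbitrary, let $\xi$ be a noise in $\mathbb R^n$, and let $b,\beta_1,\dots,\beta_A\in\mathbb R^n$ with $|\beta_k|_q\le1$. Then there are an $n\times n$ matrix $\Pi$, a noise $\xi^*$ and a random vector $\zeta$, with $\xi,\xi^*,\zeta$ independent, such that:

(i) $\psi_{\xi^*}(t)\ge\sigma|\Pi't|_\alpha^\alpha$ for all $t$.

(ii) For all $k$, all $a\in\mathcal A(b,\xi,R)$ and $u=a+\xi$,

$$\Delta\big(\beta_k'(g+H)(u),\ \beta_k'(\Pi g(u)+\zeta+\xi^*)\big)\le\eta.$$

(iii) If $n\le A$ and $(b,\xi)$ is $\gamma$-separated, then $\Pi=I$ and $\zeta=0$.

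**PROOF:** Fix $\delta>0$ with $5\delta+\delta^{p/q}\le\eta$. For $T\in\mathbb N$ let $X=(2\sigma/T)^{1/\alpha}S_\alpha$, and let $[X]_M$ be the point of $[-M,M]$ nearest to $X$. The stable tail bound gives

$$T\,E|X-[X]_M|^q\le C_1M^{q-\alpha},\qquad T\,E|[X]_M|\le C_1M^{1-\alpha},\tag{4}$$

where $C_1$ is independent of $T$ and $M$. We make the following choices, in order.

- Take $M$ with $C_1M^{q-\alpha}\le\delta$, and put $M_1=M+C_1M^{1-\alpha}+1$.
- Take $m\in\mathbb N$ with $(\sup|g|+M_1)m^{1-1/q}\le\delta$.
- Put $N=Am$ and $T=2N^2$.
- Take a Lipschitz $\phi:\mathbb R\to[-M,M]$ such that $\phi(Z)$ has the law of $[X]_M$ for standard normal $Z$. The clipped quantile transform will do, because both densities are positive and continuous.

Apply Lemma 3.2 with these data, with $\kappa(1+\sup|g|+TM)$ in place of $R$, and with parameters $\gamma^*\le\gamma$ and $\eta^*$. The last two are taken sufficiently small in terms of the quantities already chosen. Put $H=\sum_\tau h_\tau$, so that $|H|\le TM$.

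For (3), take $n=1$, $b=0$ and $\xi=sS_1$, and let $s\to\infty$. Then $\bar\xi$ becomes uniform. So the law of $H$ under $\lambda$ is within $\eta^*$, in the distance $\Delta$, of the law of a sum of $T$ independent copies of $[X]_M$. By (4), this sum has $p$th absolute moment at most $E|(2\sigma)^{1/\alpha}S_\alpha|^p+\delta^{p/q}$. Both laws are carried by $[-TM,TM]$, so (3) holds for small $\eta^*$.

Now let $\xi$, $b$ and the $\beta_k$ be given. We make four replacements in $\beta_k'(g+H)(u)$.

*Units with small coefficients.* Apply Lemma 3.2 to the single coordinate $(b_j,\xi_j)$, and let $c_j$ be the resulting number $\sum_{\tau\in\mathcal T}y_\tau$. At most one block is omitted from $\mathcal T$. Hence, by (4) and for small $\eta^*$,

$$E|H(u_j)-c_j|\le M_1.$$

Let $J$ consist of the positions of the $m$ entries of largest modulus in each $\beta_k$. If $n\le N$, let $J$ contain all indices instead. In either case $|J|\le N$. Outside $J$ we have $|\beta_{kj}|\le m^{-1/q}$, and therefore $\sum_{j\notin J}|\beta_{kj}|\le m^{1-1/q}$. Replacing $(g+H)(u_j)$ by $c_j$ for all $j\notin J$ costs at most $\delta$.

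*The remaining values of $H$.* Apply Lemma 3.2 to the coordinates in $J$. From now on $Y_\tau$, $y_\tau$, $\mathcal T$ and $\mathcal P_\tau$ refer to this application, and vectors are extended by zero outside $J$. Replacing $H(u_j)$ by $\sum_\tau Y_{\tau j}$ for $j\in J$ costs at most $(1+\operatorname{Lip}g)\eta^*\le\delta$.

*The remaining values of $g$.* Let $\tau_0=\min\mathcal T$. Choose $j(B)\in B$ for each $B\in\mathcal P_{\tau_0}$, and put

$$\Pi=\sum_{B\in\mathcal P_{\tau_0}}1_Be_{j(B)}'.$$

For $j\in B$, replace $g(u_j)$ by $g(u_{j(B)})$. For the other $j\in J$, replace it by $g(b_j)$. By Lemma 3.2(iii), (N4) and $|\beta_k|_1\le1$, this costs at most $\delta$ for small $\gamma^*$.

*Removal of the clipping.* Realize the variables $\phi(Z_{\tau B})$ as $[X_{\tau B}]_M$, where the $X_{\tau B}$ are independent copies of $X$, and replace them by $X_{\tau B}$. Since $\sum_{B\in\mathcal P_\tau}|\beta_k'1_B|^q\le1$ for each $\tau$, (4) bounds the cost by $2\delta$.

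We have arrived at $\beta_k'(\Pi g(u)+\zeta+\xi^*)$, where

$$\xi^*=\sum_{\tau\in\mathcal T}\sum_{B\in\mathcal P_\tau}X_{\tau B}1_B,$$

and $\zeta$ is the sum of the nonrandom terms and of the $Y_\tau$ with $\tau\notin\mathcal T$. None of $\Pi,\zeta,\xi^*$ depends on $a$ or $k$. This proves (ii), and Lemma 3.2(iv) gives (iii).

Finally, $|\mathcal T|\ge T/2$, and each member of $\mathcal P_{\tau_0}$ is a union of members of $\mathcal P_\tau$ for every $\tau\in\mathcal T$. As $\alpha<1$,

$$\psi_{\xi^*}(t)=\frac{2\sigma}{T}\sum_{\tau\in\mathcal T}\sum_{B\in\mathcal P_\tau}|t'1_B|^\alpha\ \ge\ \sigma\sum_{B\in\mathcal P_{\tau_0}}|t'1_B|^\alpha=\sigma|\Pi't|_\alpha^\alpha.\qquad\square$$

We now fix the parameters of the construction. It is enough to prove Theorem 2.1 for $p\ge1/2$. Choose $1>p_0>p_1>\cdots>p$, and then $\sigma_l\in(0,1]$ with

$$E|(2\sigma_l)^{1/p_l}S_{p_l}|^p\le2^{-l}.\tag{5}$$

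For $l\ge1$ put $\varepsilon_l=\varepsilon2^{-l}/(2l)$, so that $2\sum_{l\ge1}l\varepsilon_l=\varepsilon$. Let $G_0=0$. The Lipschitz functions $G_l$ on $\mathbb T$ will be defined recursively after the next lemma.

A *layer of level $l$* is a random map $u\mapsto WG_l(u)+b+\xi$, where $\xi$ is a noise with

$$\psi_\xi(t)\ge\sigma_l|W't|_{p_l}^{p_l}\quad\text{for all }t.$$

Since $p_l\ge1/2$, this condition implies

$$|W't|_1\le|W't|_{p_l}\le\sigma_l^{-2}\|t\|_\xi.\tag{6}$$

A *noisy network* with levels $l_1,\dots,l_D$ takes an input $x\in[0,1]^r$ and computes

$$u_1=W_0x+b_0+\xi_0,\qquad u_{d+1}=W_dG_{l_d}(u_d)+b_d+\xi_d\quad(d=1,\dots,D).$$

Here $\xi_0=\varepsilon W_0V$, the $d$th map is a layer of level $l_d$, the noises are independent, and the output $u_{D+1}$ is scalar. Note that $\|t\|_{\xi_0}=\varepsilon|W_0't|_1$.

Given a Borel function $\Phi:\mathbb R\to[0,1]$, let $\Psi_d(y)$ be the expectation of $\Phi(u_{D+1})$ when the computation starts from $u_{d+1}=W_dy+b_d+\xi_d$. This definition does not involve the function $G_{l_d}$.

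**LEMMA 3.4:** Suppose $G_0,\dots,G_{l-1}$ have been defined, and let $i\ge0$ and $\eta>0$. There is $A\in\mathbb N$ with the following property. Suppose layer $d$ has level $l_d\le l$ and is followed by exactly $i$ layers, all of level less than $l$. Then for every $\Phi$ there are vectors $\beta_k$ and functions $f_k:\mathbb R\to\mathbb R$ such that

$$\sup_y\Big|\Psi_d(y)-\sum_{k=1}^Af_k(\beta_k'y)\Big|\le\eta,\qquad|\beta_k|_{p_{l_d}}\le1,\quad|f_k|\le A,\quad\operatorname{Lip}f_k\le A.$$

The number $A$ does not depend on the widths, weights, biases, noises or $\Phi$.

**PROOF:** In this proof, "bounded" means bounded in terms of $l,i,\eta$, the functions $G_0,\dots,G_{l-1}$ and the fixed sequences. It suffices to find $\beta_k$ with $|\beta_k|_{p_{l_d}}$ bounded, since we may rescale $f_k$. We use induction on $i$.

Let $i=0$, and put $s=\|1\|_{\xi_D}$. If $s=0$, then $W_D=0$ by (6), and $\Psi_D$ is constant. Otherwise $\Psi_D(y)=f(W_Dy/s)$, where $f(v)=E\Phi(b_D+sv+\xi_D)$. The function $f$ takes values in $[0,1]$ and, by (N3), has a universal modulus of continuity. So it is uniformly within $\eta$ of a $[0,1]$-valued function with bounded Lipschitz constant. By (6), $|W_D'/s|_{p_{l_D}}$ is bounded.

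Let $i>0$. We have

$$\Psi_d(y)=E\,\Psi_{d+1}\big(G_{l_{d+1}}(W_dy+b_d+\xi_d)\big).$$

Approximate $\Psi_{d+1}$ within $\eta/4$ by the induction hypothesis. In each of the vectors so obtained, keep only the $m$ entries of largest modulus. The discarded entries have absolute sum at most $m^{1-1/p_{l_{d+1}}}$, and $G_{l_{d+1}}$ is bounded. So a bounded $m$ makes the additional error in $\Psi_{d+1}\circ G_{l_{d+1}}$ at most $\eta/4$.

What remains is a periodic function of a bounded number of coordinates, with bounded supremum and Lipschitz constant. By Fejér approximation, it is within $\eta/4$ of a sum of boundedly many terms $c\cos(t'z+\omega)$ with bounded coefficients $c$. Substituting $z=W_dy+b_d+\xi_d$ and taking expectations turns such a term into

$$c\,e^{-\psi_{\xi_d}(t)}\cos(t'W_dy+t'b_d+\omega).$$

By (N2), the terms for which $\|t\|_{\xi_d}$ exceeds a suitable bounded threshold sum to at most $\eta/4$ in modulus, and we discard them. For the others, $|W_d't|_{p_{l_d}}$ is bounded by (6). □

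We can now define $G$. Given $G_0,\dots,G_{l-1}$, choose $A_l\ge l$ so that Lemma 3.4 holds with $A=A_l$ and $\eta=\varepsilon_l/3$ for all $i<l$. Apply Lemma 3.3 with

$$g=G_{l-1},\quad q=p_l,\quad\alpha=p_{l-1},\quad\sigma=\sigma_{l-1},\quad A=A_l,$$

$$\kappa=\frac1{\varepsilon\sigma_l^2},\qquad\gamma=\frac{\sigma_l^2}{l},\qquad\eta=\frac{\varepsilon_l}{3A_l^2},$$

and put $G_l=G_{l-1}+H$. By (3) and (5), $\sum_l\int_0^1|G_l-G_{l-1}|^p\,d\lambda<\infty$. Hence $G_l$ converges a.e. Let $G$ be the limit where a finite limit exists, and zero elsewhere. Then $G$ is Borel, has period 1, and satisfies $\int_0^1|G|^p\,d\lambda<\infty$.

Call the parameters $(W_d,b_d)_{d=0}^D$ *irredundant* if no $W_d$ has a zero row, and no two equal rows of any $W_d$ have biases congruent modulo 1.

**LEMMA 3.5:** Consider a noisy network with levels $L_1\ge\dots\ge L_D$, and write $\mathcal N(x)$ for its output at $x\in[0,1]^r$.

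(i) $d_{TV}(\mathcal N(x),\mathcal N(\tilde x))\le\varepsilon$ for all $x,\tilde x\in[0,1]^r$.

(ii) Suppose the parameters are irredundant. There are a number $l^*$ and constants $C_l$, independent of the levels and of $\xi_1,\dots,\xi_D$, such that for every Borel set $B$,

$$P(\mathcal N(x)\in B)\le C_l\lambda(B)+2^{-l}\qquad\text{whenever }l^*\le l\le L_D.$$

**PROOF:** Fix a Borel function $\Phi:\mathbb R\to[0,1]$.

*One exchange.* Consider any noisy network in which layer $d$ has level $l\ge1$, and suppose that

$$D-d<l,\quad\text{all later layers have level}<l,\quad\text{and }d=1\text{ or layer }d-1\text{ has level }l.\tag{7}$$

Approximate $\Psi_d$ within $\varepsilon_l/3$ by Lemma 3.4, obtaining $\beta_1,\dots,\beta_{A_l}$. Write $u_d=a+\xi_{d-1}$, where $a$ is independent of $\xi_{d-1}$. By (6), or by the formula for $\|t\|_{\xi_0}$ if $d=1$, every value of $a$ lies in

$$\mathcal A\big(b_{d-1},\ \xi_{d-1},\ \varepsilon^{-1}\sigma_l^{-2}(1+\sup|G_l|)\big).$$

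Apply Lemma 3.3 to $b_{d-1}$, $\xi_{d-1}$ and the $\beta_k$. It gives $\Pi,\zeta,\xi^*$, which do not depend on $x$. We take $\zeta$ and $\xi^*$ independent of all noises in the network. Conditioning on $a$, we get for every $x$

$$\big|E\Psi_d(G_l(u_d))-E\Psi_d(\Pi G_{l-1}(u_d)+\zeta+\xi^*)\big|\le\frac{2\varepsilon_l}3+A_l^2\cdot\frac{\varepsilon_l}{3A_l^2}=\varepsilon_l.\tag{8}$$

For a fixed value of $\zeta$, the second expectation is that of $\Phi$ at the output of the network whose layer $d$ has been replaced by

$$u\mapsto(W_d\Pi)G_{l-1}(u)+(b_d+W_d\zeta)+(\xi_d+W_d\xi^*).$$

This is a layer of level $l-1$, because the exponent of its noise is at least

$$\psi_{\xi^*}(W_d't)\ge\sigma_{l-1}|(W_d\Pi)'t|_{p_{l-1}}^{p_{l-1}}.$$

*The order of the exchanges.* For $l\ge0$ define

$$\pi_l(d)=\min\{L_d,\ \max(l,D-d)\}.$$

The initial levels are $\pi_{L_1}$. The lists $\pi_l$ and $\pi_{l-1}$ differ exactly at those $d$ with $L_d\ge l$ and $D-d<l$, where the level drops from $l$ to $l-1$. There are at most $l$ such layers, whatever the depth.

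In stage $l$ we lower these layers in decreasing order of $d$. When we reach layer $d$, every later layer has level at most $l-1$. If $d>1$, the preceding layer has level $\pi_l(d-1)=l$, because $D-d+1\le l\le L_{d-1}$. So (7) holds at every step.

*Proof of (i).* Carry out the stages $l=L_1,\dots,1$. At each exchange, (8) lets us fix a value of $\zeta$ for which $E\Phi(\mathcal N(x))-E\Phi(\mathcal N(\tilde x))$ decreases by at most $2\varepsilon_l$. At the end, the last layer has level $\pi_0(D)=0$. Since $G_0=0$, the output then does not depend on the input, and the difference is zero. The original difference was therefore at most $2\sum l\varepsilon_l=\varepsilon$. As $\Phi,x,\tilde x$ are arbitrary, (i) follows.

*Proof of (ii).* Take $\Phi=1_B$, and carry out only the stages $k>l$. Consider an exchange at layer $d$ in stage $k$, and suppose the weights and biases have not changed so far. We have $\|t\|_{\xi_{d-1}}\ge\varepsilon\sigma_k^2|W_{d-1}'t|_1$. By irredundancy, all $s_j$, and all $s_{ij}(b_{d-1})$ with $i\ne j$, are at least $c\sigma_k^2$. Here $c>0$ depends only on $\varepsilon$ and the parameters.

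Take $l^*$ larger than $1/c$ and than all the widths. Lemma 3.3(iii) then gives $\Pi=I$ and $\zeta=0$, so the weights and biases remain unchanged. The exchanges alter $E\Phi(\mathcal N(x))$ by at most $\sum_{k>l}k\varepsilon_k\le2^{-l}$. Afterwards the last layer has level $l$. By (6) and (N3), the output has a density bounded by $C_l=C/(\sigma_l^2|W_D'|_1)$. □

**PROOF OF THEOREM 2.1:** Working from the first hidden layer to the last, absorb each unit with a zero weight row into the next bias. Also merge units that have equal rows and congruent biases. This shows that every $F\in\Sigma_D^r(G)$ is constant or has an irredundant representation.

We prove by induction on $D$ that every $F$ with an irredundant representation satisfies (a), and that $F(x+\varepsilon V)$ has an absolutely continuous law for $x\in[0,1]^r$. Since $x+\varepsilon V$ has a positive density, this gives (b). It also shows that $G$, which is itself an irredundant network, is not constant.

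Give $F$ the input $x+\varepsilon V$. The coordinates of $z_1$ are nonconstant affine functions of $V$. The coordinates of $z_2,\dots,z_D$ are outputs of irredundant networks of smaller depth. All of them therefore have absolutely continuous laws, so $G_L(z_d)\to G(z_d)$ almost surely for $d\le D$.

Replace the last layer by

$$u\mapsto W_D\big(G_L(u)+\sigma_L^{1/p_L}S\big)+b_D,$$

where $S$ has independent coordinates distributed as $S_{p_L}$. This is a layer of level $L$. By (5), the change in the output tends to zero in probability as $L\to\infty$. Fix a large $L=L_D$.

Now replace layer $D-1$ in the same way, with level $L_{D-1}\ge L_D$. The new last layer is a continuous function of its input and its noise. So the further change in the output tends to zero in probability as $L_{D-1}\to\infty$. Continue down to the first layer, making each choice for $x$ and $\tilde x$ simultaneously.

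We obtain a sequence of noisy networks with the weights and biases of $F$, and with levels $L_1\ge\dots\ge L_D\to\infty$. Their outputs at $x$ and $\tilde x$ converge in distribution to $F(x+\varepsilon V)$ and $F(\tilde x+\varepsilon V)$.

Total variation distance is lower semicontinuous under convergence in distribution, so Lemma 3.5(i) gives (a). For open $O$ and $l\ge l^*$, Lemma 3.5(ii) and the portmanteau theorem give

$$P(F(x+\varepsilon V)\in O)\le C_l\lambda(O)+2^{-l}.$$

Cover a null set by open sets of arbitrarily small measure, and then let $l\to\infty$. This proves absolute continuity and completes the induction. □

**PROOF OF THEOREM 2.2:** For (a), condition on $X_2,\dots,X_r$ and absorb them into the first bias. This reduces the claim to $r=1$. Let $Y$ be uniform on $[0,1/2]$ and independent of $V$. Since $E|V|^{1/2}=\sqrt2$,

$$d_{TV}(Y,Y+\varepsilon V)\le E\min(1,2\varepsilon|V|)\le2\sqrt\varepsilon.$$

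The same holds for $Y+1/2$. Applying Theorem 2.1(a) conditionally on $Y$, we get

$$d_{TV}\big(F(Y),F(Y+1/2)\big)\le\varepsilon+4\sqrt\varepsilon\le5\sqrt\varepsilon.$$

The probability in (a) equals

$$\tfrac12P(F(Y)\notin B)+\tfrac12P(F(Y+1/2)\in B)\ge\tfrac12-\tfrac52\sqrt\varepsilon.$$

This proves (a). Taking $B=(-\infty,1/2)$, we see that $x_1$ is not a limit in measure of networks on the unit cube.

We claim, more generally, that networks $F_n$ cannot converge in Lebesgue measure on a bounded set $\Omega$ to a smooth function $f$ whose gradient is nonzero at a density point $x_0$ of $\Omega$. Suppose they did. Choose an invertible matrix $Q$ with $\nabla f(x_0)'Qx=x_1$. Then the networks

$$\delta^{-1}\big(F_n(x_0+\delta Qx)-f(x_0)\big)$$

approach $x_1$ in measure on the unit cube, if we take first $\delta$ small and then $n$ large. This contradiction proves the claim.

For (c), apply the claim to $f(x)=x_1$. Take for $\Omega$ a bounded set of positive measure on which the density of the absolutely continuous part of $\mu$ is bounded away from zero.

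For (b), suppose that $F_n\to f$ in measure on the ball, with $f$ integrable and not a.e. constant. Then some mollification of $f$ is nonconstant on a smaller concentric ball. On that ball it is an $L_1$ limit of finite linear combinations of translates of $f$. Each such combination is the limit in measure of the same combination of translates of $F_n$, which is a network of the same depth as $F_n$. So the mollification is a limit of networks, contrary to the claim.

Finally, $G\in\Sigma_1^1(G)$. If $G$ were integrable on an interval, it would therefore be a.e. constant there, contrary to Theorem 2.1(b). □

**PROOF OF PROPOSITION 2.3:** Fix $k\ge0$. The $k$th distributional derivative of $G$ is nonzero. Hence there is a smooth, compactly supported probability density $\chi$ such that $\tilde G(v)=\int G(v+s)\chi(s)\,ds$ has $\tilde G^{(k)}(0)\ne0$.

Fix $w\in\mathbb R^r$, and draw $s_1,s_2,\dots$ independently from $\chi$. By the strong law of large numbers and Fubini's theorem, almost every draw satisfies

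$$n^{-1}\sum_{i\le n}G(w'x+s_i)\to\tilde G(w'x)\qquad\text{for }\mu\text{-a.e. }x.$$

The $\rho_\mu$-closure of $\Sigma_1^r(G)$ is therefore a linear space containing $\tilde G(cw'x)$ for all $c$ and $w$. Taking $k$th difference quotients at $c=0$ shows that it contains $(w'x)^k$. These powers span the polynomials, which are $\rho_\mu$-dense in $M^r$ by the theorems of Lusin and Weierstrass. □
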